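# An Asymptotically Sharp Matching Threshold for Distributed Lossy Coding of Symmetric, Positively Correlated Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L$ encoders that separately compress symmetric, positively correlated Gaussian observations of a symmetric Gaussian vector under mean squared error. Let $\xi^2$ be the relative weight of the common mode of the observations in the distortion. The Berger–Tung sum rate was known to be optimal at all distortions when $\xi^2\ge (L-1)/(4L)$. We prove that $\xi^2\ge (27L)^{-1/2}+5/L$ suffices. We also prove that $\xi^2\ge(27L)^{-1/2}-1/L$ is necessary once the eigenvalue ratio of the observations exceeds $1+\sqrt{3L}$. Below this threshold, if the observation correlation is fixed and $L\xi^2\to\infty$, time sharing among Berger–Tung codes attains the minimum sum rate within $o(1)$, uniformly in the distortion. The scale $1/L$ is the limit: for a suitable correlation, lattice codes beat time sharing by a constant when $L\xi^2$ tends to a value below $1/(4e)$.

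**Index Terms:** Berger–Tung bound, distributed source coding, Gaussian CEO problem, lattice codes, rate-distortion function.

## I. Introduction

A fusion center that collects data from many sensors often cares about the individual readings much more than about the component they share. The standard architecture for this task quantizes each reading and then applies Slepian–Wolf binning [1]; its performance is the Berger–Tung bound [2]. It is optimal for the Gaussian CEO problem [3] and for two Gaussian sources [4]. For general vector targets, optimality is known under sufficient *matching conditions* [5]–[8].

We consider the symmetric model of Wang, Xie, Zhang, and Chen [9], who gave a lower bound and a matching condition for it. Zhou et al. [10] evaluated that bound in closed form and compared it with the Berger–Tung bound for large $L$. They found a gap that persists in the limit whenever a parameter $\xi$, which measures the importance of the shared component, lies in $(0,1/2)$. To our knowledge, the condition of [9], [10] is the best one available for this model.

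We determine how far this condition can be relaxed when the observations are positively correlated. For optimality at all distortions, the threshold on $\xi^2$ is $(27L)^{-1/2}+O(1/L)$ rather than about $1/4$, unless the observations are nearly independent. In particular, for fixed positive correlations of target and observations, the gap in [10] is due entirely to the lower bound. For fixed observation correlation we also find the rate-distortion function, up to $o(1)$, in the range $1/L\ll\xi^2<(27L)^{-1/2}$. At a fixed operating point, the known condition can be relaxed by a factor of order $L$, and in general no further.

Like [3], [9], our converse conditions on a hidden variable that makes the observations independent. It then writes the loss in the earlier argument as an integral of estimation errors, using the I-MMSE relation [11] along a Gaussian observation path as in [12]. The new step bounds this integral by showing that a few encoders with nearly optimal rates reveal the average of all the codewords. It uses the Föllmer drift, whose role in entropy representations and stability estimates is developed in [13], [14]. The code construction follows Körner and Marton [15] and Krithivasan and Pradhan [16] (see also [17]), with a rank-based union bound of the kind used in [18].

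Section II describes the model and Section III states the results. Sections IV–VI contain the proofs, and Section VII concludes.

### A. Notation

Logarithms are natural. For random vectors in $\mathbb R^n$, write $\langle A,A'\rangle=\frac1n\mathbb E[A^TA']$, $\|A\|^2=\langle A,A\rangle$, and $\operatorname{mmse}(A|M)=\|A-\mathbb E[A|M]\|^2$. Given $A_1,\dots,A_L$, the symbols $\bar A$, $\bar A_{\le k}$, and $\bar A_{>k}$ denote the averages over all $\ell$, over $\ell\le k$, and over $\ell>k$.

## II. System Model

Let $L\ge2$. Let $\mathbf X$ and $\mathbf Z$ be independent zero-mean Gaussian vectors in $\mathbb R^L$, and put $\mathbf Y=\mathbf X+\mathbf Z$. For $*\in\{X,Y,Z\}$, the covariance matrix has diagonal entries $\sigma_*^2$ and off-diagonal entries $\rho_*\sigma_*^2$. Its eigenvalues are $\lambda_*=(1+(L-1)\rho_*)\sigma_*^2$ and, with multiplicity $L-1$, $\gamma_*=(1-\rho_*)\sigma_*^2$. **Throughout, $0<\rho_Y<1$ and $\gamma_X>0$.**

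Encoder $\ell$ maps $n$ i.i.d. samples of $Y_\ell$ to a message $M_\ell\in\mathcal M_\ell$. The decoder estimates the samples of $\mathbf X$ from $M=(M_1,\dots,M_L)$.

**Definition 1.** The function $\mathcal R(D)$ is the infimum of all $R$ such that, for every $\epsilon>0$, some code has $\frac1n\sum_\ell\log|\mathcal M_\ell|\le R+\epsilon$ and mean squared error at most $D+\epsilon$ per component and sample.

We take $D\in(d_{\min},\sigma_X^2)$, where $d_{\min}$ is the error of $\mathbb E[\mathbf X|\mathbf Y]$. By time sharing, $\mathcal R$ is convex and hence continuous there.

### A. Preliminaries

Scale the source so that $\gamma_Y=1$, and define
$$\xi=\frac{\lambda_X\gamma_Y}{\lambda_Y\gamma_X},\qquad p=\frac{1-\rho_Y}{\rho_Y},\qquad c=1+\frac pL,\qquad \Delta=\frac{L(D-d_{\min})}{\gamma_X^2}.$$
Then $\lambda_Y=1+L/p$. The parameter called $\xi$ in [10] is the limit of ours as $L\to\infty$. Every pair $\xi\ge0$, $\rho_Y\in(0,1)$ is realized by some source.

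We have $\mathbb E[X_\ell|\mathbf Y]=\gamma_X(Y_\ell-\bar Y+\xi\bar Y)$, and $\mathbf X-\mathbb E[\mathbf X|\mathbf Y]$ is independent of $\mathbf Y$. So, with the best decoder, the distortion is at most $D$ exactly when
$$\sum_\ell\operatorname{mmse}(Y_\ell-\bar Y|M)+L\xi^2\operatorname{mmse}(\bar Y|M)\le\Delta. \tag{1}$$
Here and below, $Y_\ell$ stands for the length-$n$ block.

For $t\in[1/\lambda_Y,1)$, let
$$r(t)=\log(\lambda_Yt)-L\log\big(c(1-t)\big),\qquad d(t)=c(1-t)\Big(L-1+\frac{\xi^2}{t}\Big),$$
$$\omega(t)=-\frac{r'(t)}{d'(t)}=\frac1{c(1-t)}\cdot\frac{L-1+1/t}{L-1+\xi^2/t^2}. \tag{2}$$
The function $d$ is strictly decreasing. Define $\mu=\mu(D)\in(1/\lambda_Y,1)$ by $d(\mu)=\Delta$.

The Berger–Tung bound with i.i.d. Gaussian test-channel noise of variance $\lambda_Q$ is $\overline{\mathcal R}(D)=r(\mu)/2$, where $\mu=(\lambda_Y+\lambda_Q)/(\lambda_Y(1+\lambda_Q))$. This $\mu$ is the parameter $\mu^{(\ell)}$ of [9]. Let $\overline{\mathcal R}_{\rm ts}$ be the lower convex envelope of $\overline{\mathcal R}$ on $(d_{\min},\sigma_X^2]$, which corresponds to time sharing.

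## III. Main Results

We first recall the known result in this notation.

**Theorem 1** ([9, Thms. 1 and 2], [10, Thms. 1 and 3]). *We have $\mathcal R\le\overline{\mathcal R}$. Moreover, $\mathcal R(D)=\overline{\mathcal R}(D)$ if*
$$\xi^2\ge\frac{L-1}{L}\,\mu(1-\mu). \tag{3}$$

It follows that $\mathcal R\le\overline{\mathcal R}_{\rm ts}\le\overline{\mathcal R}$. Condition (3) holds if $\mu\le\xi^2$, and it holds for all $D$ if $\xi^2\ge(L-1)/(4L)$. The next theorem locates the true threshold.

**Theorem 2 (All distortions).**

1. *If $\xi^2\ge\dfrac1{\sqrt{27L}}+\dfrac5L$, then $\mathcal R(D)=\overline{\mathcal R}(D)$ for all $D\in(d_{\min},\sigma_X^2)$.*
2. *If $\lambda_Y/\gamma_Y>1+\sqrt{3L}$ and $\xi^2<\dfrac1{\sqrt{27L}}-\dfrac1L$, then $\mathcal R(D)<\overline{\mathcal R}(D)$ for some $D$.*

*Proof:* See Section IV.

**Remark 1.** For fixed $\rho_Y$, the eigenvalue condition in part 2 holds once $L>3p^2$. The critical target correlation is therefore asymptotic to $\frac{\rho_Y}{1-\rho_Y}(27L)^{-1/4}$.

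**Corollary 1.** *Fix $\rho_X,\rho_Y\in(0,1)$. For all sufficiently large $L$, we have $\mathcal R(D)=\overline{\mathcal R}(D)$ for all $D\in(d_{\min},\sigma_X^2)$.*

This follows because $\xi$ has a positive limit.

*Example 1:* Take $\rho_X=0.3$, $\sigma_X^2=1$, $\rho_Y=0.5$, and $\sigma_Y^2=5$. For this source, [10, Fig. 2] shows a positive limiting gap for $0.816<D<0.917$. Here $\xi>3/7$, so Theorem 2 gives $\mathcal R=\overline{\mathcal R}$ at every distortion for every $L\ge34$.

When $\mu$ is well above $L^{-1/2}$, a much smaller weight suffices.

**Theorem 3 (A given distortion).** *Let $L'=L-10-2/\mu$. If $L'\mu^2\ge1$ and*
$$\xi^2\ge(1-\mu)\Big(\frac2L+\mu e^{-L'\mu^2/2}\Big),$$
*then $\mathcal R(D)=\overline{\mathcal R}(D)$.*

*Proof:* See Section IV.

Next, we show that time sharing is asymptotically all that is missing below the threshold of Theorem 2, down to the scale $1/L$.

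**Theorem 4 (Time sharing).** *Fix $\rho_Y$, and let $L\to\infty$ with $L\xi^2\to\infty$. Then*
$$\sup_{D\in(d_{\min},\sigma_X^2)}\big[\overline{\mathcal R}_{\rm ts}(D)-\mathcal R(D)\big]\to0.$$

*Proof:* See Section V.

The error in Theorem 4 is measured in the total rate of all $L$ encoders. At the scale $1/L$, structured codes can do better.

**Theorem 5 (Lattice codes).** *Fix $\rho_Y$ and $\mu\in(0,1)$. Let $L\to\infty$ with $L\xi^2\to\theta\in[0,\infty)$, and choose $D$ so that $\mu(D)=\mu$. Then*
$$\liminf_{L\to\infty}\big[\overline{\mathcal R}_{\rm ts}(D)-\mathcal R(D)\big]\ge\frac12\log\frac\mu p-\frac{\theta}{2p(1-\mu)}.$$
*For $\rho_Y=e/(e+\mu)$, the right-hand side is positive exactly when $\theta<\mu(1-\mu)/e$.*

*Proof:* See Section VI.

**Remark 2.** Fix $\mu$ and let $L$ be large. By Theorem 3, the right-hand side of (3) can be divided by any constant smaller than $\mu/2$ times $L$. By Theorem 5, it cannot in general be divided by a constant larger than $e$ times $L$. Taking $\mu=1/2$ shows that Theorem 4 can fail when $L\xi^2\to\theta<1/(4e)$.

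## IV. Proof of Theorems 2 and 3

By continuity of $\mathcal R$, it suffices to bound the sum rate $R$ of a code satisfying (1). Run the $L!$ relabelled versions of this code on independent blocks, which preserves its rate and distortion. Relabelling the encoders now only permutes the blocks. Hence all inner products below are invariant under permutations of the encoder indices.

### A. Quantities Attached to a Code

Write $Y_\ell=S+N_\ell$, where $S\sim\mathcal N(0,p^{-1}I_n)$ and $N_\ell\sim\mathcal N(0,I_n)$ are all independent. Define
$$V_\ell=\mathbb E[N_\ell|S,M]=\mathbb E[N_\ell|S,M_\ell],\qquad a=\|V_\ell\|^2,\qquad B_\ell=aS+V_\ell,$$
$$P=p+La,\qquad m=\frac{P}{L+p}.$$
Thus $P=Lcm$ and $1-a=c(1-m)$. Given $S$, the $V_\ell$ are independent with mean zero.

For a Gaussian test channel, $B_\ell$ is a multiple of the channel output and does not depend on $S$. We measure how far the code is from this situation in two ways.

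First, we measure how well the decoder knows the $B_\ell$. Let $T_s=sS+\sqrt s\,G$, with $G$ an independent standard Gaussian vector, and put
$$w=\tfrac12\operatorname{mmse}(B_1-B_2|M),\qquad y(s)=\operatorname{mmse}(\bar B|M,T_s),\qquad y=y(0).$$
Note that $w\le\frac12\|V_1-V_2\|^2=a$.

Second, we measure how well $B_\ell$ can be computed without $S$. Realize $N_\ell$ as the time-one value of a standard Brownian motion $N_\ell^\tau$, independently over $\ell$. For $0<\tau<1$, put $b=1-\tau a$ and
$$Y_\ell^\tau=S+N_\ell^\tau,\qquad W_\ell^\tau=\frac{\mathbb E[Y_\ell-Y_\ell^\tau\,|\,Y_\ell^\tau,M_\ell]}{1-\tau},\qquad \hat B_\ell^\tau=aY_\ell^\tau+bW_\ell^\tau.$$
Finally, let
$$\varepsilon_\tau=\|\hat B_\ell^\tau-B_\ell\|^2,\qquad v_\tau=\varepsilon_\tau+w,\qquad \bar v=\int_0^1v_\tau\,d\tau.$$

We use the I-MMSE relation [11] in the following form. If $A$ is square integrable and $G$ is independent of $(A,M)$, then
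$$I(A;sA+\sqrt sG\,|\,M)=\frac n2\int_0^s\operatorname{mmse}(A\,|\,tA+\sqrt tG,M)\,dt.$$

**Lemma 1.** *We have $a<1$ and*
$$\frac2nH(M|S)\ge-L\log\big(c(1-m)\big)+L\int_0^1\varepsilon_\tau\,d\tau. \tag{4}$$
*Moreover,*
$$2R\ge r(m)+L\int_0^1\varepsilon_\tau\,d\tau-\Gamma,\qquad \Gamma:=\int_0^\infty\frac{L^2y(s)}{(P+s)^2}\,ds. \tag{5}$$

*Proof:* Given $Y_\ell^\tau$, the pair $(Y_\ell,M_\ell)$ is independent of $S$. Hence $(1-\tau)W_\ell^\tau=\mathbb E[N_\ell-N_\ell^\tau|S,N_\ell^\tau,M_\ell]$. Also, $N_\ell^\tau-\tau N_\ell$ is independent of $(S,N_1,\dots,N_L)$. These two facts give
$$\mathbb E[N_\ell^\tau|S,M]=\tau V_\ell,\qquad \mathbb E[W_\ell^\tau|S,M]=V_\ell,\qquad \langle N_\ell^\tau,W_\ell^\tau\rangle=0. \tag{6}$$
Consequently $\mathbb E[\hat B_\ell^\tau|S,M]=B_\ell$, and $\varepsilon_\tau=a^2\tau+b^2\|W_\ell^\tau\|^2-a$. Therefore
$$\|W_\ell^\tau\|^2=\frac a{1-\tau a}+\frac{\varepsilon_\tau}{b^2}\ge\frac a{1-\tau a}+\varepsilon_\tau .$$

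The vector $N_\ell^\tau$ is a Gaussian observation of $N_\ell$ at signal-to-noise ratio $\tau/(1-\tau)$. Knowing $(S,M_\ell)$ in addition lowers the mmse by $(1-\tau)^2\|W_\ell^\tau\|^2$. The I-MMSE relation thus gives
$$H(M_\ell|S)\ge\sup_{\tau<1}I(N_\ell^\tau;M_\ell|S)=\frac n2\int_0^1\|W_\ell^\tau\|^2d\tau .$$
This proves $a<1$. It also proves (4), since the messages are independent given $S$.

Next, write
$$S=\frac{T_s+L\bar B}{P+s}+U_s,\qquad U_s=\frac{pS-\sum_\ell V_\ell-\sqrt sG}{P+s}. \tag{7}$$
Direct computation gives $\|U_s\|^2=1/(P+s)$ and $\langle U_s,B_\ell\rangle=0$.

The Gaussian vector $pS-\sum_\ell N_\ell-\sqrt sG$ is uncorrelated with $(\mathbf Y,T_s)$, hence independent of it. Its conditional mean given $(S,M,G)$ is $(P+s)U_s$. So $\mathbb E[U_s|M,T_s]=0$, and
$$\operatorname{mmse}(S|M,T_s)=\frac1{P+s}+\frac{L^2y(s)}{(P+s)^2}.$$

Apply the I-MMSE relation to $I(S;M)\ge I(S;T_s)-I(S;T_s|M)$ and let $s\to\infty$. This yields $\frac2nI(S;M)\ge\log(P/p)-\Gamma$, where $P/p=\lambda_Ym$. Adding (4) proves (5). ∎

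**Lemma 2.** *We have*
$$d(\mu)-d(m)\ge(L-1)w+\frac{L\xi^2y}{m^2}. \tag{8}$$
*In particular, $m\ge\mu$.*

*Proof:* Write $Y_\ell=(1-a)S+B_\ell+O_\ell$, where $O_\ell=N_\ell-V_\ell$. Given $(S,M)$, the $O_\ell$ are independent with mean zero, and $\|O_\ell\|^2=1-a$. Hence
$$\sum_\ell\operatorname{mmse}(Y_\ell-\bar Y|M)=(L-1)(1-a+w).$$

By (7) with $s=0$, we have $\bar Y=\bar B/m+(1-a)U_0+\bar O$. The last two terms have mean zero given $M$, and they are orthogonal to each other and to $\bar B$. Thus
$$L\operatorname{mmse}(\bar Y|M)=\frac{1-a}m+\frac{Ly}{m^2}.$$
Substitute both identities into (1). ∎

### B. Bounding the Loss $\Gamma$

The next lemma is the main step. It uses $k$ of the encoders to estimate the average of $B_\ell$ over the others. Put
$$\alpha=\frac{Ly}{cm},\qquad \beta_\tau=\frac{v_\tau}{\tau c^2m^2},$$
and, for $j\in\{0,1\}$,
$$G_j(\tau)=\int_0^\infty\frac{du}{(1+u)^2\big(\frac1\alpha+\frac u{\beta_\tau}+\frac{ju}{1+u}\big)}.$$
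Increasing $y$ and $v_\tau$ only weakens the bound below. We may therefore add an arbitrarily small constant to both and treat them as positive.

**Lemma 3.** *For $j\in\{0,1\}$,*
$$\Gamma\le(1+j\sqrt w)\Big[\int_0^12\tau G_j(\tau)\,d\tau+\frac{2y}{c^2m^2}+9\bar v\Big]+\frac{2w}{cm}.$$

*Proof:* Fix $\tau$, an integer $1\le k\le k_0:=\lfloor L/2\rfloor$, and $s\ge k/\tau$. We claim that
$$\begin{aligned}y(s)&\le\operatorname{mmse}(\bar B_{>k}|M,T_s)\le\operatorname{mmse}(\bar B_{>k}|M_{>k},T_{k/\tau})\\&=\operatorname{mmse}(\bar B_{>k}|M_{>k},Y^\tau_{\le k})=\operatorname{mmse}(\bar B_{>k}|M,Y^\tau_{\le k}),\end{aligned} \tag{9}$$
where $M_{>k}$ and $Y_{\le k}^\tau$ denote the corresponding tuples.

The first step follows from symmetry and convexity. For the other steps, recall that $\bar B_{>k}$ is a function of $(S,M_{>k})$. The second step discards information. The third holds because $\sum_{\ell\le k}Y_\ell^\tau/\tau$ is sufficient for $S$ and has the same conditional law as $T_{k/\tau}$ given $(S,M_{>k})$. The fourth holds because $M_{\le k}$ is independent of $(S,M_{>k})$ given $Y_{\le k}^\tau$.

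We bound the last term of (9) with a linear estimator. Let a tilde denote subtraction of the conditional mean given $M$. Put
$$A=\bar{\tilde B},\qquad C=\bar{\tilde B}_{\le k}-A,\qquad F_\ell=\hat B_\ell^\tau-B_\ell,\qquad O_\ell^\tau=N_\ell^\tau-\tau V_\ell.$$

By (6), $F_\ell$ and $O_\ell^\tau$ have mean zero given $(S,M)$, and $\langle F_\ell,O_\ell^\tau\rangle=a\tau-\tau a=0$. These pairs are conditionally independent over $\ell$. By symmetry and the properties of $U_0$, the five vectors $A$, $C$, $\bar F_{\le k}$, $U_0$, $\bar O^\tau_{\le k}$ are therefore mutually orthogonal. Their squared norms are, respectively,
$$y,\qquad \frac{L-k}{kL}\,w,\qquad \frac{\varepsilon_\tau}k,\qquad \frac1P,\qquad \frac{\tau b}k.$$

The centered target in (9) is $A-\frac k{L-k}C$. The centered averages of $\hat B_\ell^\tau$ and of $Y_\ell^\tau=bS+\tau B_\ell+O^\tau_\ell$ over $\ell\le k$ are both functions of $(M,Y_{\le k}^\tau)$. They equal
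$$A+C+\bar F_{\le k}\qquad\text{and}\qquad \kappa A+\tau C+bU_0+\bar O^\tau_{\le k},$$
where
$$\kappa=\frac b{cm}+\tau=\frac{1+\tau p/L}{cm}\ge\frac1{cm}.$$

Give these two averages the weights $\eta_1$ and $\eta_2/\kappa$, and let $\eta=\eta_1+\tau\eta_2/\kappa$. The contribution of $C$ to the error is
$$\Big(\eta+\frac k{L-k}\Big)^2\frac{L-k}{kL}\,w=\Big(\frac{\eta^2}k+\frac1{L-k}-\frac{(1-\eta)^2}L\Big)w\le\frac{\eta^2w}k+\frac{2w}L.$$
Since $b+\tau w\le1$, we obtain
$$y(s)\le(1-\eta_1-\eta_2)^2y+\frac{\eta_1^2v_\tau}k+\frac{\eta_2^2}{\kappa^2}\Big(\frac1P+\frac\tau k\Big)+\frac{2\eta_1\eta_2\tau w}{\kappa k}+\frac{2w}L.$$

The fourth term is at most $\sqrt w\,\big(\eta_1^2w/k+\eta_2^2\tau/(\kappa^2k)\big)$, and it vanishes if $\eta_2=0$. Minimize over the weights, keeping $\eta_2=0$ when $j=0$. This gives
$$y(s)\le(1+j\sqrt w)\,g(k/\tau)+\frac{2w}L,\qquad g(s):=\Big(\frac1y+\frac{s\tau}{v_\tau}+\frac{jL^2s}{P(P+s)}\Big)^{-1}. \tag{10}$$
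The bound also holds for $k=0$.

It remains to integrate (10) against $\varphi(s)=L^2/(P+s)^2$, with $k=\min(\lfloor s\tau\rfloor,k_0)$. There are four contributions.

- The substitution $s=Pu$ gives $\int_0^\infty\varphi g\,ds=G_j(\tau)$.
- On $s<(k_0+1)/\tau$, replacing $g(k/\tau)$ by $g(s)$ changes the integral by at most $\varphi(0)g(0)/\tau=y/(\tau c^2m^2)$. This is a telescoping sum, since $g$ is decreasing.
- On $s\ge(k_0+1)/\tau$, we have $g(k_0/\tau)\le v_\tau/k_0$ and $\varphi(s)\le L^2/s^2$. This range contributes at most $\tau v_\tau L^2/(k_0(k_0+1))\le\frac92\tau v_\tau$.
- The term $2w/L$ contributes $2w/(cm)$.

Averaging over $\tau$ with density $2\tau$ completes the proof. ∎

### C. The Matching Conditions

For $x>0$ and $t>0$, define
$$\psi(x)=\int_0^\infty\frac{du}{(1+u)^2(x+u)}=\frac{x-1-\log x}{(x-1)^2},\qquad \Phi(t)=\sup_{x>0}\,x\Big(\psi(x)-\frac t2\Big),$$
with $\psi(1)=1/2$. Appendix A shows that
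$$\Phi(t)\le\frac1{\sqrt{27t}}\quad(t>0),\qquad \Phi(t)\le e^{-t/2}\quad(t\ge1). \tag{11}$$

**Lemma 4.** *Suppose that $\mu\ge\xi^2$, that $L'=L-10-2/\mu>0$, and that*
$$\xi^2\ge(1-\mu)\Big(m\,\Phi(L'm^2)+\frac2L\Big)\quad\text{for all }m\in[\mu,1). \tag{12}$$
*Then $\mathcal R(D)=\overline{\mathcal R}(D)$.*

*Proof:* By (2), $\omega(t)\ge1/(c(1-\mu))\ge1$ for $t\ge\mu$. Hence $r(m)-r(\mu)\ge(d(\mu)-d(m))/(c(1-\mu))$. Combining this with (5) and (8) gives
$$2R-r(\mu)\ge(L-1)\bar v+\frac{L\xi^2y}{c(1-\mu)m^2}-\Gamma. \tag{13}$$

For every $t>0$,
$$G_0(\tau)=\beta_\tau\psi(\beta_\tau/\alpha)\le\alpha\Phi(t)+\frac t2\beta_\tau.$$
Take $t=L'm^2$ and apply Lemma 3 with $j=0$. Using $c\ge1$, $m\ge\mu$, and $w\le\bar v$, we get
$$\Gamma\le\frac{Ly}{cm^2}\Big(m\,\Phi(L'm^2)+\frac2L\Big)+\Big(L'+9+\frac2\mu\Big)\bar v.$$
The coefficient of $\bar v$ is $L-1$. By (12), the right-hand side of (13) is nonnegative. ∎

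*Proof of Theorem 3:* If $\mu\le\xi^2$, apply Theorem 1. Otherwise, note that $me^{-L'm^2/2}$ decreases for $m\ge\mu$, because $L'\mu^2\ge1$. The second bound in (11) then gives (12). ∎

*Proof of Theorem 2, part 1:* By Theorem 1, we may assume $\xi^2<1/4$ and $\mu>\xi^2$. Put $z=L\xi^2$, so that $z-5\ge\sqrt{L/27}$. Then
$$L'\ge L\Big(1-\frac{10\xi^2+2}z\Big)\ge L\Big(1-\frac5z\Big)>0.$$
Since $(z-2)^2/z\ge z-5$,
$$27L'\Big(\xi^2-\frac2L\Big)^2\ge\frac{27}L\cdot\frac{(z-2)^2(z-5)}z\ge\frac{27}L(z-5)^2\ge1.$$
Thus $\xi^2\ge2/L+(27L')^{-1/2}$, and the first bound in (11) gives (12). ∎

*Proof of Theorem 2, part 2:* If $\mathcal R=\overline{\mathcal R}$ everywhere, then $\overline{\mathcal R}$ is convex. So for every $t\in(1/\lambda_Y,1)$,
$$0\le r''(t)+\omega(t)d''(t)=-\frac1{t^2}+\frac L{(1-t)^2}+\frac{2c\,\omega(t)\xi^2}{t^3}.$$

Take $t=1/(1+q)$ with $q=\sqrt{3L}$, which is admissible by assumption. The inequality becomes $c\,\omega(t)\xi^2\ge t/3$. By (2), $c\,\omega(t)\le\frac{1+q}q\cdot\frac{L+q}{L-1}$. Hence
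$$\xi^2\ge\frac1{3q}\cdot\frac{q^2}{(1+q)^2}\cdot\frac{L-1}{L+q}\ge\frac1{3q}\Big(1-\frac2q-\frac3q\Big)=\frac1{\sqrt{27L}}-\frac5{9L}.$$
This contradicts the hypothesis on $\xi$. ∎

## V. Proof of Theorem 4

We use Lemma 3 with $j=1$ to compare an arbitrary code with a mixture of Berger–Tung codes. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $D$ and in the code.

**Step 1: Reduction to a short interval.** Put $\mu_1=2\sqrt{(\log L)/L}$. For large $L$, we have $\mathcal R(D)=\overline{\mathcal R}(D)$ in each of three cases:

- $\xi^2\ge L^{-1/2}$, by Theorem 2;
- $\mu\le\xi^2$, by Theorem 1;
- $\mu\ge\mu_1$, by Theorem 3, since then $L'\mu^2\ge3\log L$.

So assume $\xi^2<L^{-1/2}$ and $\xi^2<\mu<\mu_1$. For large $L$ we also have $\xi^2>1/\lambda_Y$.

Regard $2\overline{\mathcal R}_{\rm ts}$ as a convex function $f$ of $\Delta$, and let $-\omega$ be a subgradient at $\Delta=d(\mu)$. The function $f$ touches the Berger–Tung curve at the parameters $\xi^2$ and $\mu_1$. Hence $\omega(\xi^2)\le\omega\le\omega(\mu_1)$, and (2) gives
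$$1\le c\,\omega\le1+O(\mu_1).$$
By the choice of $\omega$,
$$J(t):=r(t)+\omega\,d(t)\ge f(\Delta)+\omega\Delta\qquad\text{for all }t\in[1/\lambda_Y,1). \tag{14}$$

**Step 2: A priori bounds.** Consider a code satisfying (1). We may assume $2R\le f(\Delta)\le r(\mu)$. Then (4) gives
$$L(m-\mu)+L\int_0^1\varepsilon_\tau\,d\tau\le\log(\lambda_Y\mu).$$
On $[\mu,1)$ we have $|d'|\le c(L+1/\mu)\le2cL$. So (8) yields
$$L\bar v+\frac{L\xi^2y}{m^2}=O\big(\log(\lambda_Y\mu)\big).$$

Now $\lambda_Y=O(L)$ and $L\mu\to\infty$. It follows that $\bar v=O((\log L)/L)$, that $w/m=o(1)$, and that $\alpha=O(L\log L)$.

**Step 3: A mixing variable.** For each $\tau$, the matrix
$$\mathsf A=\begin{pmatrix}1&\sqrt{\beta_\tau}\\ \sqrt{\beta_\tau}&\beta_\tau(1+1/\alpha)\end{pmatrix}$$
is positive definite. Let $\Lambda_\tau>0$ be the two-valued random variable with $\mathbb E\,\phi(\Lambda_\tau)=\phi(\mathsf A)_{11}$ for all functions $\phi$. Then $\mathbb E\Lambda_\tau=1$, $\operatorname{Var}\Lambda_\tau=\beta_\tau$, and $\mathbb E\Lambda_\tau^{-1}=1+\alpha$. Inverting $uI+\mathsf A$ gives
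$$\mathbb E\frac1{u+\Lambda_\tau}-\frac1{u+1}=\frac1{(1+u)^2\big(\frac1\alpha+\frac u{\beta_\tau}+\frac u{1+u}\big)}.$$
Integrating over $u$ shows that $G_1(\tau)=-\mathbb E\log\Lambda_\tau$.

Let $\Lambda$ be the mixture of the $\Lambda_\tau$ with density $2\tau$. Then
$$\mathbb E\Lambda=1,\qquad \mathbb E\Lambda^{-1}=1+\alpha,\qquad \operatorname{Var}(m\Lambda)=\frac{2\bar v}{c^2}.$$
By Jensen's inequality, $0\le-\mathbb E\log\Lambda\le\log(1+\alpha)=O(\log L)$. Lemma 3 and Step 2 now give
$$\Gamma\le-\mathbb E\log\Lambda+\frac{3y}{m^2}+o(1). \tag{15}$$

**Step 4: Comparison with time sharing.** Put $z=c\,\omega\xi^2$ and $z'=z-3c/L$, so that $z'=\xi^2(1+o(1))$. For a constant $C_0$ not depending on $t$,
$$J(t)=C_0+\log t+\frac zt-L\log(1-t)-c\,\omega(L-1)t.$$
For all $t>0$, define
$$\hat J(t)=C_0+\log t+\frac{z'}t+L\Big(t+\frac{t^2}2\Big)-c\,\omega(L-1)t.$$
Then $J(m)\ge\hat J(m)$.

Combine (5), (8), and (15), using $\omega\ge1/c$ and $\bar v=o(1)$. This gives
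$$\begin{aligned}2R+\omega\Delta&\ge\hat J(m)+\mathbb E\log\Lambda+\frac{z'\alpha}m+\frac L2\operatorname{Var}(m\Lambda)-o(1)\\&=\mathbb E\,\hat J(m\Lambda)-o(1).\end{aligned} \tag{16}$$

To minimize $\hat J$, compute
$$t\hat J'(t)=1-\frac{z'}t+Lt^2+\big(L-c\,\omega(L-1)\big)t.$$
For $t\le z'/2$ this is at most $-1+Lt^2+t$, which is negative because $\xi^2<L^{-1/2}$. For $t\ge C_1\mu_1$ it is positive, if the constant $C_1$ is large enough.

So $\hat J$ attains its minimum on $[z'/2,C_1\mu_1]$. For large $L$, this interval lies in $[1/\lambda_Y,1)$. On it,
$$J(t)-\hat J(t)=\frac{3c}{Lt}+O(Lt^3)=o(1).$$
By (14) and (16), $2R\ge f(\Delta)-o(1)$. ∎

## VI. Proof of Theorem 5

The code conveys only the differences between quantized observations. For $L=2$, its rate is that of [16].

**Lemma 5.** *For every $\delta\in(0,1)$, the sum rate*
$$\frac L2\log\frac1\delta+\frac{L}{2(L-1)}\log L$$
*is achievable at $\Delta=(L-1)\delta+\xi^2\lambda_Y$.*

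*Proof:* See Appendix B.

Choose $\delta$ so that $(L-1)\delta+\xi^2\lambda_Y=d(\mu)$. Since $\xi^2\lambda_Y\to\theta/p$,
$$\delta=c(1-\mu)-\frac{\theta/p+o(1)}L.$$
Lemma 5 then gives
$$2\mathcal R(D)\le-L\log\big(c(1-\mu)\big)+\log L+\frac\theta{p(1-\mu)}+o(1).$$
On the other hand,
$$2\overline{\mathcal R}(D)=-L\log\big(c(1-\mu)\big)+\log L+\log\frac\mu p+o(1).$$

It remains to check that $\overline{\mathcal R}_{\rm ts}(D)=\overline{\mathcal R}(D)$ for large $L$. Let $J=r+\omega(\mu)d$, so that $J'(\mu)=0$. Subtract from each term of $J$ its tangent at $\mu$. The function $d$ is convex, and $-L\log(1-t)$ has second derivative at least $L$. Therefore
$$J(t)-J(\mu)\ge(t-\mu)^2\Big(\frac L2-\frac{\psi(t/\mu)}{\mu^2}\Big).$$

For $t\ge1/\lambda_Y$, (17) below gives $\psi(t/\mu)=O(\log L)$. So the tangent at $\mu$ supports the whole Berger–Tung curve, as required. The last assertion of the theorem follows by setting $p=\mu/e$. ∎

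## VII. Conclusion

For positively correlated observations with $\lambda_Y/\gamma_Y>1+\sqrt{3L}$, the Berger–Tung bound is tight at all distortions above a threshold $\xi^2=(27L)^{-1/2}+O(1/L)$, and not below it. For fixed $\rho_Y$, time sharing remains asymptotically optimal as long as $L\xi^2\to\infty$, and lattice codes can do better when $L\xi^2$ is a small constant.

Two questions are left open. We have not determined the constant in the window $\xi^2\asymp1/L$. For fixed $\mu$ and the worst $\rho_Y$, the critical value of $L\xi^2$ lies between $\mu(1-\mu)/e$ and $2(1-\mu)$. We have also not treated negatively correlated observations, for which the scalar variable $S$ is unavailable.

## Appendix A: Proof of (11)

We first show that $\psi(x)\le\frac12x^{-2/3}$. With $x=z^3$, this amounts to
$$\tfrac12\big(z^4-2z+z^{-2}\big)-z^3+1+3\log z\ge0.$$
The left-hand side vanishes at $z=1$. Its derivative is $z^{-3}(z-1)^3(2z^3+3z^2+3z+1)$, so $z=1$ is its minimum. Therefore
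$$\Phi(t)\le\sup_{x>0}\tfrac12\big(x^{1/3}-tx\big)=(27t)^{-1/2}.$$

Next, the integral form of $\psi$ gives $0\le-\psi'(x)\le1/x$. Hence
$$\psi(x)\le\tfrac12+\max\{0,\log(1/x)\}. \tag{17}$$
For $t\ge1$, it follows that
$$\Phi(t)\le\sup_{x>0}x\Big(\log\frac1x-\frac{t-1}2\Big)=e^{-(t+1)/2}.$$

## Appendix B: Proof of Lemma 5

**Quantization.** Fix $\epsilon>0$ and put $\lambda_Q=\delta/(1-\delta)$. By [19], there is a lattice $\mathcal L\subset\mathbb R^N$ whose Voronoi cell has second moment $\lambda_Q$ per dimension and volume $\mathrm v$ satisfying $\mathrm v^{2/N}\ge2\pi e\lambda_Q/(1+\epsilon)$.

Let $Y_\ell'$ be a length-$N$ block of $Y_\ell$, clipped coordinatewise at a large level. Let $\Theta_1,\dots,\Theta_L$ be independent dithers, uniform on the cell, and let $K_\ell$ be the lattice point nearest to $Y_\ell'+\Theta_\ell$. Each $K_\ell$ has finite support. Moreover $T_\ell:=K_\ell-\Theta_\ell=Y_\ell'+Q_\ell$, where the $Q_\ell$ are i.i.d., uniform on the cell, and independent of $\mathbf Y$ [19].

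Suppose that the decoder knows $\Theta$ and $\mathsf K=(K_\ell-K_1)_{\ell\ge2}$. It estimates $Y_\ell-\bar Y$ by $(1-\delta)(T_\ell-\bar T)$ and $\bar Y$ by zero. As the clipping level grows, the weighted error in (1) tends to $(L-1)\delta+\xi^2\lambda_Y$.

Let $\mathsf T=(T_\ell-T_1)_{\ell\ge2}$. Given $\Theta_1$, the map $(\mathsf K,\Theta_2,\dots,\Theta_L)\mapsto\mathsf T$ is a measure-preserving bijection. Thus
$$H(\mathsf K|\Theta)=h(\mathsf T|\Theta_1)-(L-1)\log\mathrm v.$$

Clipping is 1-Lipschitz, so the coordinate-averaged covariance of $\mathsf T$ is at most $(1+\lambda_Q)(I_{L-1}+\mathbf 1\mathbf 1^T)$. This matrix has determinant $L(1+\lambda_Q)^{L-1}$. The Gaussian maximum-entropy bound gives
$$\varrho:=\frac{H(\mathsf K|\Theta)}{L-1}\le\frac N2\Big(\log\frac{1+\epsilon}\delta+\frac{\log L}{L-1}\Big). \tag{18}$$
It remains to convey $\mathsf K$ with about $\varrho$ nats per encoder and block.

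**Conditional entropies.** Let $\mathcal W_0=\{v\in\mathbb Q^L:\sum_\ell v_\ell=0\}$. For a subspace $\mathcal W\subseteq\mathcal W_0$, let $K_{\mathcal W}=(\sum_\ell v_\ell K_\ell)_{v\in\mathcal W}$ and $\mathsf h(\mathcal W)=H(K_{\mathcal W}|\Theta)$. The variables $K_{\mathcal W}$ induce only finitely many partitions of the support of $\mathsf K$.

The function $\mathsf h$ is invariant under coordinate permutations, and
$$\mathsf h(\mathcal W+\mathcal W')+\mathsf h(\mathcal W\cap\mathcal W')\le\mathsf h(\mathcal W)+\mathsf h(\mathcal W').$$
So the nonzero subspaces minimizing $\mathsf h(\mathcal W)/\dim\mathcal W$ are closed under sums and permutations. Since $\mathcal W_0$ is an irreducible representation of the symmetric group, it is itself a minimizer. Hence $\mathsf h(\mathcal W)\ge\varrho\dim\mathcal W$, or equivalently
$$H(\mathsf K|K_{\mathcal W},\Theta)\le\varrho\,(L-1-\dim\mathcal W). \tag{19}$$

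**Hashing.** Take $n'$ independent blocks, so that now $K_\ell\in\mathcal L^{n'}$. Draw a homomorphism $\chi:\mathcal L^{n'}\to\mathbb R/\mathbb Z$ from Haar measure. Divide $\mathbb R/\mathbb Z$ into $N_0=\lceil e^{n'(\varrho+2\epsilon)}\rceil$ equal arcs. Encoder $\ell$ reports the arc containing $\chi(K_\ell)$. This determines each $\chi(K_\ell-K_1)$ to within $1/N_0$.

Call a sequence $\mathsf K'$ *typical* if, for every $\mathcal W$, its conditional probability given its own value of $K_{\mathcal W}$ and the dithers is at least $e^{-n'(H(\mathsf K|K_{\mathcal W},\Theta)+\epsilon)}$. There are finitely many such conditions, so the true sequence is typical with probability tending to one. The decoder looks for a unique typical sequence consistent with the reports.

Consider a false candidate whose $L-1$ error vectors span a space of dimension $k\ge1$. It agrees with the true sequence on $K_{\mathcal W}$ for some $\mathcal W$ of dimension $L-1-k$. By (19), there are $O(e^{n'(k\varrho+\epsilon)})$ typical candidates of this kind.

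The values of $\chi$ on $k$ linearly independent error vectors are independent and uniform. Consistency requires each of them to lie within $2/N_0$ of zero, which has probability at most $(4/N_0)^k$. By the union bound, the error probability tends to zero as $n'\to\infty$.

The reconstructions are bounded, so decoding errors have a vanishing effect on the distortion. Some choice of the dithers and of $\chi$ does at least as well as the average. The sum rate per sample tends to $L(\varrho+2\epsilon)/N$, and (18) completes the proof as $\epsilon\to0$. ∎
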